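# The Size of Convex Variational Formulations for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, both joint MAP and marginalization are solved exactly by small convex variational programs. For marginal MAP, the known small convex programs are not exact on trees, and the more accurate variational programs are not convex. We determine how far this tradeoff is necessary, for programs with arbitrary auxiliary variables and without any complexity assumption.

Exact formulations are governed by the *constrained* treewidth. Suppose variables have $q$ states and a connected set of sum nodes has $r$ max neighbors. Then every exact program built from linear and entropy constraints needs $q^r$ entropy terms, one for each configuration of those neighbors. This holds even for binary naive Bayes models, where marginal MAP reduces to sorting.

Approximate formulations are governed by the *ordinary* treewidth $w$. For fixed $q$ and $w$, we construct a single linear program of size polynomial in $n/\epsilon$ that is within $\epsilon$ of the marginal MAP value for all potentials on an $n$-node graph. The degree of the polynomial is $q^{w+O(1)}$, and $O(q)$ on trees. We prove lower bounds of the same form, which hold even when semidefinite constraints are allowed.

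## 1. Introduction

Variational methods turn inference in a graphical model into optimization over pseudo-marginals. Convex versions are especially useful: they can be solved globally, they certify upper bounds, and the same program serves for all values of the parameters. For max-inference and sum-inference their theory starts from one fact, namely that a convex program of linear size is exact on trees (Wainwright and Jordan, 2008).

Marginal MAP maximizes over a set $B$ of variables after summing out the remaining set $A$. Liu and Ihler (2013) brought it into the variational framework through a dual representation with a conditional entropy term. Their convex, tree-reweighted approximation is built from a restricted class of trees, the $A$-$B$ trees, and is loose on a hidden Markov chain. Their Bethe approximation is very accurate on that chain, but is not convex. They interpreted this as a tradeoff between concavity and integrality.

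This leaves open whether the tradeoff belongs to those particular free energies or to marginal MAP itself. NP-hardness does not settle the question. It says nothing about structures on which the problem is easy, and it does not exclude small convex programs with small error.

**Contributions.** We bound the size of the best convex formulation from both sides (see Table 1).

1. *Exact formulations* (Theorem 3). On every graph, the smallest exact program with linear and entropy constraints has size exponential in a power of the constrained treewidth. On stars and hidden chains, enumerating all max configurations is essentially optimal.
2. *Approximate formulations* (Theorems 6 and 7). Once an error $\epsilon>0$ is allowed, bounded ordinary treewidth suffices for polynomial size. When the sum nodes induce a forest, marginal MAP is within $\epsilon$ of a joint MAP problem on the same graph. These bounds can be exponentially smaller than conditional entropy bounds of equal accuracy (Proposition 8).
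3. *Optimality* (Theorem 9). The size must be $(n/\epsilon)^{\Omega(q)}$ on the hidden chain, and doubly exponential in the treewidth in the worst case.

| Problem on an $n$-node hidden chain | Exact | Error $\epsilon\in[n^{-2},1]$ |
|---|---|---|
| Max-inference | $O(nq^2)$ | $O(nq^2)$ |
| Sum-inference | $O(nq^2)$ | $O(nq^2)$ |
| Marginal MAP | between $q^{n/2}$ and $O(nq^{n/2+1})$ | $(n/\epsilon)^{\Theta(q)}$ |

*Table 1: Sizes of convex formulations with linear and entropy constraints. The first two rows are classical. In the last entry, $q$ is a sufficiently large constant and $n\to\infty$.*

**Related Work.** Park and Darwiche (2004) showed that marginal MAP is NP-hard on polytrees, and that variable elimination must pay for a constrained order. De Campos (2011, 2013) sharpened the hardness results. He also gave an approximation scheme for bounded treewidth and domain size, which prunes messages computed from the given potentials and is not a convex formulation. Convex upper bounds have been built from conditional entropies of small sets (Globerson and Jaakkola, 2007; Liu and Ihler, 2011, 2013; Ping et al., 2015).

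Optimizing over discretized beliefs is an old idea. It appears in Lovejoy (1991) for partially observed decision processes, in Altarelli et al. (2011) for stochastic optimization, and in Weller and Jebara (2014) for the Bethe free energy. Bienstock and Muñoz (2018) discretize polynomial programs of bounded treewidth into linear programs. In the last two works the accuracy of a mesh depends on the coefficients. Our rounding preserves the expected energy exactly, so one mesh works for all potentials.

Our lower bounds use the factorization method of Yannakakis (1991) and Gouveia et al. (2013). Aboulker et al. (2019) proved treewidth lower bounds for linear formulations of the marginal polytope, but these say nothing on trees. Fawzi (2019), Averkov (2019) and Saunderson (2020) bound formulations over small cones through incidences between faces. The proof of Theorem 3(i) instead follows curvature along a degenerating sequence of near-ties. Theorem 9 builds on the semidefinite lower bound of Lee et al. (2015).

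Section 2 defines convex formulations, and Section 3 treats exact ones. Section 4 constructs approximate formulations, and Section 5 bounds their size from below. Section 6 concludes. Two longer proofs are in the appendices.

## 2. Background

### 2.1 Marginal MAP Problems

Let $G=(V,E)$ have $n$ nodes, each carrying a variable with $q\ge2$ states. We consider pairwise models,
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{(ij)\in E}\theta_{ij}(x_i,x_j).$$
The marginal polytope $\mathbb M$ consists of the vectors $\tau$ of node and edge marginals of joint distributions. Given a partition of $V$ into sum nodes $A$ and max nodes $B$, put
$$Q(x_B;\theta)=\log\sum_{x_A}e^{\theta(x)},\qquad \Phi(\theta)=\max_{x_B}Q(x_B;\theta).$$
The dual representation of Liu and Ihler (2013), written over joint distributions $p$, is
$$\Phi(\theta)=\max_p\ \{\mathbb E_p\,\theta(x)+H_p(x_A\mid x_B)\}.\tag{1}$$
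The maximum is attained by fixing an optimal $x_B$ and drawing $x_A$ from its posterior.

The treewidth $w$ is the least induced width of an elimination order. The *constrained treewidth* $w_c$ is the least induced width of an order that eliminates $A$ before $B$. Let $G_A$ be the subgraph induced by $A$. For a connected component $K$ of $G_A$, let $\partial K\subseteq B$ be its set of neighbors. The *hidden chain* is a path of $n/2$ sum nodes, each with one pendant max node.

### 2.2 Convex Formulations

The *entropy cone* is the closure of
$$\{(u,v,t):u,v>0,\ t\le -u\log(u/v)\}.$$
A conditional entropy is a sum of terms $-u\log(u/v)$, one for each table entry.

**Definition 2.1.** A *formulation* of $(G,A,B)$ with *error* $\epsilon$ consists of a compact set $P$ and affine maps $\tau,h$, all independent of $\theta$, such that
$$\Phi(\theta)\le\max_{y\in P}F(y;\theta)\le\Phi(\theta)+\epsilon\quad\text{for all }\theta,\qquad F(y;\theta)=\langle\theta,\tau(y)\rangle+h(y).\tag{2}$$
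The set $P$ is described by linear equations and constraints $a_j(y)\in\mathcal K_j$. Each $a_j$ is affine, and each $\mathcal K_j$ is $\mathbb R_+$, the entropy cone, or a positive semidefinite cone.

The *size* counts one for each linear inequality, one for each entropy constraint, and $k$ for each $k\times k$ semidefinite constraint. The formulation is *exact* if $\epsilon=0$, and *entropic* if it has no semidefinite constraints.

The coefficients may be arbitrary reals, and the variables need not have a probabilistic meaning. Entropies may occur in the constraints, so the definition also covers minima of several entropy approximations.

We need two standard observations.

**Lemma 1.** *Every formulation satisfies $\tau(P)\subseteq\mathbb M$. Moreover, (2) extends to $\theta$ with some entries equal to $-\infty$, provided $\Phi(\theta)>-\infty$. In that case the corresponding entries of $\tau(y)$ are constrained to be zero and are omitted from the inner product.*

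*Proof.* Apply (2) to $t\theta$, divide by $t$, and let $t\to\infty$. This gives $\langle\theta,\tau(y)\rangle\le\max_x\theta(x)$ for all $\theta$, so $\tau(y)\in\mathbb M$. For the second statement, replace $-\infty$ by $-t$ and let $t\to\infty$, using $\tau(y)\ge0$ and the compactness of $P$. ∎

Thus we may forbid states, clamp variables and force neighbors to agree without increasing the size.

**Lemma 2.** *Let $\mathcal F_j$ be the smallest face of $\mathcal K_j$ containing $a_j(P)$. For every affine function $\ell$ there are linear functionals $\lambda_j$, nonnegative on $\mathcal F_j$, such that*
$$\ell(y)=\min_P\ell+\sum_j\langle\lambda_j,a_j(y)\rangle\qquad\text{for all }y\in P.$$

*Proof.* Replacing $\mathcal K_j$ by $\mathcal F_j$ does not change $P$. A relative interior point of $P$ is mapped into the relative interior of each $\mathcal F_j$. Hence conic strong duality holds and the dual optimum is attained. ∎

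## 3. Exact Formulations

We first show that exactness forces a convex program to pay for the constrained elimination order.

**Theorem 3.** *Let $(G,A,B)$ and $q\ge2$ be arbitrary.*

*(i) For every component $K$ of $G_A$, every exact entropic formulation has at least $q^{|\partial K|}$ entropy constraints, however many linear constraints it has.*

*(ii) The least size $s_0$ of an exact entropic formulation satisfies*
$$c\,2^{w_c^{\delta}}\le s_0\le O(nq^{w_c+1}),$$
*where $c,\delta>0$ are absolute constants.*

*Proof of (i).* We find, for each configuration of $\partial K$, an entropy constraint that serves that configuration and no other.

*Step 1: reduction to a star.* Write $\partial K=\{1,\dots,r\}$, and let $x$ denote a configuration of $\partial K$. By Lemma 1 we may force all nodes of $K$ to share a value $x_K\in\{0,1\}$, and clamp all nodes outside $K\cup\partial K$. Let $\tau^{x,p}$ be the marginals of the distribution in which $x$ is fixed and $x_K=1$ with probability $p$. Write $H(p)$ for the binary entropy.

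For every $x$ and $p\in(0,1)$, some $y\in P$ satisfies
$$\tau(y)=\tau^{x,p},\qquad h(y)=H(p).\tag{3}$$
To see this, clamp $x$ as well. Each remaining feasible $y$ has $\tau(y)=\tau^{x,p(y)}$ for some $p(y)\in[0,1]$. Exactness gives
$$\max_y\{t\,p(y)+h(y)\}=\log(1+e^t)\qquad\text{for all }t.$$
Hence $h(y)\le H(p(y))$, and a maximizer for $t=\log\frac p{1-p}$ satisfies (3).

*Step 2: curved constraints.* The relation (3) is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In such a structure, a definable family of nonempty sets has a definable selection, and a definable function of one variable is $C^2$ outside a finite set (van den Dries, 1998, Chapters 6 and 7).

We can therefore choose solutions $y(x,p)$ of (3) that are $C^2$ in $p$ on a common open interval $I$. Put
$$a_{j,x}(p)=a_j(y(x,p)).$$
Rank is lower semicontinuous. After shrinking $I$, we may thus assume that the ranks of $(a_{j,x})$ and of $(a_{j,x},a'_{j,x})$ are constant on $I$ for all $j$ and $x$.

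Fix $p_0\in I$. Call constraint $j$ *curved for $x$* if $a_{j,x},a'_{j,x},a''_{j,x}$ are linearly independent at $p_0$. Only an entropy constraint can be curved, and the three vectors are then a basis of $\mathbb R^3$. We use the following criterion.

(∗) If $g(p)=\langle\lambda,a_{j,x}(p)\rangle$ satisfies $g(p_0)=g'(p_0)=0$ and $g''(p_0)\ne0$, then $j$ is curved for $x$.

Indeed, suppose $a_{j,x}$ and $a'_{j,x}$ were dependent at $p_0$. By constancy of the ranks, either $a_{j,x}$ vanishes on $I$, or it never vanishes and is always parallel to its derivative. In both cases $a_{j,x}(p)$ is a multiple of $a_{j,x}(p_0)$, so $g\equiv0$, a contradiction. Hence the two vectors are independent. Since $\lambda$ annihilates both but not $a''_{j,x}(p_0)$, (∗) follows.

*Step 3: potentials with many near-ties.* Fix a configuration $x^\circ$, and let $z_i=\mathbf 1(x_i\ne x_i^\circ)$. Let
$$\Lambda(t)=\log(1-p_0+p_0e^t),$$
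so that $\Lambda(0)=0$, $\Lambda'(0)=p_0$ and $0<\Lambda''\le1/4$. For positive $c_1,\dots,c_r$ with partial sums $C_i$, define the pairwise potential
$$\theta(x_K,x)=x_K\log p_0+(1-x_K)\log(1-p_0)+\sum_{i=1}^r z_i\big[c_ix_K-\Lambda(C_i)+\Lambda(C_{i-1})\big].\tag{4}$$
Put $t_i=\sum_{l\le i}c_lz_l$, so that $t_i\le C_i$. Summing over $x_K$ and telescoping $\Lambda(t_r)$ gives
$$-Q(x;\theta)=\sum_i z_i\Big(\big[\Lambda(C_{i-1}+c_i)-\Lambda(C_{i-1})\big]-\big[\Lambda(t_{i-1}+c_i)-\Lambda(t_{i-1})\big]\Big).$$
The bounds on $\Lambda''$ imply
$$0\le -Q(x;\theta)\le\tfrac14\sum_i z_i\,c_i\,(C_{i-1}-t_{i-1}).\tag{5}$$
In particular $\Phi(\theta)=0$, attained at $x^\circ$.

Now take $c_i=\eta^{r+1-i}$ with $0<\eta\le1/2$, and call the resulting potential $\theta^\eta$. Let
$$\Gamma^\eta(x,p)=-F(y(x,p);\theta^\eta)\ge0$$
be the optimality gap. By (3), $\Gamma^\eta(x^\circ,p)$ is the binary divergence $D_{\rm KL}(p\,\|\,p_0)$.

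For $x\ne x^\circ$, let $k$ be the largest index with $z_k=1$. Let $p_\eta=\Lambda'(t_r)$, the posterior probability that $x_K=1$. Then (5) gives
$$\Gamma^\eta(x,p_\eta)=-Q(x;\theta^\eta)\le\tfrac14C_kC_{k-1}\le\eta\,c_k^2.$$
Since $c_k\le t_r\le 2c_k$, the difference $p_\eta-p_0$ is positive and of order $c_k$. Thus, as $\eta\to0$,
$$p_\eta\to p_0,\qquad \Gamma^\eta(x,p_\eta)=o\big((p_\eta-p_0)^2\big).\tag{6}$$

*Step 4: a private constraint for $x^\circ$.* Exactness and Lemma 2 give
$$\Gamma^\eta(x,p)=\sum_j\langle\lambda_j^\eta,a_{j,x}(p)\rangle,$$
with every term nonnegative. At $(x^\circ,p_0)$ the sum is zero, so every term vanishes there together with its first derivative. The second derivatives add up to $1/(p_0(1-p_0))>1$.

Let $s$ be the total number of constraints. There is then one index $j$ such that
$$\langle\lambda^\eta_j,a''_{j,x^\circ}(p_0)\rangle\ge1/s$$
along a sequence $\eta\to0$. By (∗), $j$ is curved for $x^\circ$. Let $\lambda$ be the functional taking the values $0,0,1$ on the basis $a_{j,x^\circ},a'_{j,x^\circ},a''_{j,x^\circ}$ at $p_0$. Along the sequence we have $\lambda_j^\eta=\beta_\eta\lambda$ with $\beta_\eta\ge1/s$.

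Take any $x\neq x^\circ$. The function $g(p)=\langle\lambda,a_{j,x}(p)\rangle$ is nonnegative, $C^2$, and independent of $\eta$. By (6),
$$g(p_\eta)\le s\,\Gamma^\eta(x,p_\eta)=o\big((p_\eta-p_0)^2\big).$$
Taylor's formula gives $g(p_0)=g'(p_0)=g''(p_0)=0$. Since $\lambda\ne0$, constraint $j$ is not curved for $x$.

Each of the $q^r$ configurations therefore has an entropy constraint that is curved for it alone. ∎

Part (ii) also needs a bound in terms of the ordinary treewidth. The next lemma adapts the argument of Aboulker et al. (2019) to entropy constraints, and is proved in Appendix A.

**Lemma 4.** *There are absolute constants $c',\delta'>0$ such that every entropic formulation on a graph of treewidth $w$ has size at least $c'2^{w^{\delta'}}$.*

*Proof of Theorem 3(ii).* Let $r=\max_K|\partial K|$, with $r=0$ if $A$ is empty. Each component $K$ can be eliminated with induced width at most $w+r$, after which $\partial K$ is a clique.

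Take a tree decomposition of $G$ of width $w$, and in each bag replace every sum node by the boundary of its component. Because components are connected, this is a tree decomposition of the graph that remains on $B$. Consequently
$$w_c+1\le(w+1)(r+1).$$
So $\max(w,r)+1\ge\sqrt{w_c+1}$, and the lower bound follows from (i) and Lemma 4.

The upper bound is the usual junction tree construction. Take an optimal constrained order, and let $\mathrm{pa}(i)$ be the later neighbors of $i$ in the filled graph. Use consistent probability tables on the sets $\{i\}\cup\mathrm{pa}(i)$, with entropy term $\sum_{i\in A}H(x_i\mid x_{\mathrm{pa}(i)})$.

Such tables define a joint distribution whose conditional entropy $H(x_A\mid x_B)$ equals this sum. Conversely, for the tables of any joint distribution, the sum is at least $H(x_A\mid x_B)$. Exactness follows from (1). ∎

**Remark 1.** On the hidden chain $\partial K=B$, so $q^{|B|}$ entropy terms are needed. No auxiliary variables or added linear constraints can make a smaller convex free energy exact.

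**Remark 2.** Part (i) is not a consequence of computational hardness. Consider a binary star whose center is the only sum node. For a fixed belief $p$ at the center, the best state of each leaf is a threshold function of $p$. Sorting the thresholds leaves at most $r+1$ candidate solutions, yet an exact formulation needs $2^r$ entropy terms.

**Remark 3.** The proof of (i) uses only that the cones are closed, convex, definable and three-dimensional. It therefore also applies when three-dimensional second-order cones and power cones are allowed and counted.

## 4. Approximate Formulations

The obstruction above comes from configurations whose posteriors are arbitrarily close. If a small error is allowed, such configurations can share one belief from a fixed grid.

### 4.1 Rounding Beliefs

Call a probability table an *$m$-grid belief* if its entries are multiples of $1/m$. Consider a rooted junction tree with bags $C_t$. Let $S_t$ be the intersection of $C_t$ with its parent bag, and let it be empty at the root.

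A family $\nu=(\nu_t)$ of tables on the bags is *consistent* if adjacent tables agree on their separator. Such a family defines a joint distribution with entropy
$$H(\nu)=\sum_t\big[H(\nu_t)-H(\nu_t|_{S_t})\big],$$
where $\nu_t|_{S_t}$ denotes the marginal on $S_t$.

**Lemma 5.** *For every consistent family $p=(p_t)$ there is a random consistent family $\nu$ of $m$-grid beliefs such that*
$$\mathbb E\,\nu_t=p_t\ \text{ for all }t,\qquad \mathbb E\,H(\nu)\ge H(p)-\frac1m\sum_tq^{|C_t|}.$$

*Proof.* Work from the root down. At bag $t$, the parent has already fixed a grid belief $\mu$ on $S_t$ with mean $p_t|_{S_t}$. Form the table
$$\nu'(x_{C_t})=\mu(x_{S_t})\,p_t(x_{C_t\setminus S_t}\mid x_{S_t}).$$
For each value of $x_{S_t}$, the corresponding row of $m\nu'$ has an integer sum. Lay its entries out as consecutive intervals, and count the points of $U+\mathbb Z$ in each interval, with $U$ uniform on $[0,1)$. This rounds every entry up or down without bias and preserves the row sum. Divide by $m$ to obtain $\nu_t$. Then $\nu_t|_{S_t}=\mu$ and $\mathbb E\,\nu_t=p_t$.

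On an interval $[k/m,(k+1)/m]$, the function $-u\log u$ exceeds its chord by at most $1/(em)$ if $k=0$, and by at most $1/(8km)$ otherwise. Hence
$$\mathbb E[H(\nu_t)\mid\mu]\ge H(\nu')-q^{|C_t|}/m.$$
Finally,
$$H(\nu')-H(\mu)=\sum_{x_{S_t}}\mu(x_{S_t})\,H\big(p_t(\cdot\mid x_{S_t})\big)$$
is linear in $\mu$, so its mean is $H(p_t)-H(p_t|_{S_t})$. Summing over $t$ completes the proof. ∎

Since the rounding is unbiased, it preserves the expected energy for every $\theta$. It also keeps zero entries at zero, so deterministic variables stay deterministic.

**Theorem 6.** *Let $G$ have treewidth $w$, let $A,B$ be arbitrary, and put $m=\lceil nq^{w+1}/\epsilon\rceil$. There is a linear formulation with error $\epsilon$ and size at most $n(m+1)^{q^{w+1}}$.*

*Proof.* Take a junction tree of width $w$ with at most $n$ bags. Let $\mathcal Y_t$ be the set of $m$-grid beliefs on $C_t$ under which the max variables of the bag are deterministic. For a consistent family with $\nu_t\in\mathcal Y_t$, consider the score
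$$\mathbb E_\nu\theta(x)+H(\nu).$$
The whole of $x_B$ is deterministic under $\nu$, so by (1) the score is at most $\Phi(\theta)$. Applying Lemma 5 to the posterior of an optimal $x_B$ shows that some family scores at least $\Phi(\theta)-\epsilon$.

Introduce a probability vector $y_t$ on each $\mathcal Y_t$. For adjacent bags, require their two vectors to induce the same distribution over separator *beliefs*. Sampling down the tree shows that the feasible vectors $y$ are exactly the mixtures of consistent families.

The expected score has the form $\langle\theta,\tau(y)\rangle+h(y)$ with $\tau$ and $h$ linear. Adding $\epsilon$ to $h$ gives (2). The only inequalities are $y\ge0$, and $|\mathcal Y_t|\le(m+1)^{q^{w+1}}$. ∎

The same proof applies to higher order factors, provided each is contained in a bag.

### 4.2 Reduction to Joint MAP

The optimality guarantees of Liu and Ihler (2013) assume that $G_A$ is a tree, while $G$ is arbitrary. In this setting it suffices to discretize single-node beliefs.

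Let $\mathcal Y_i$ consist of the $m$-grid beliefs if $i\in A$, and of the $q$ point masses if $i\in B$. Define new potentials on $G$ by
$$\Theta_i(\mu_i)=\langle\theta_i,\mu_i\rangle+H(\mu_i),\qquad \Theta_{ij}(\mu_i,\mu_j)=\max_\pi\{\langle\theta_{ij},\pi\rangle-I(\pi)\}.\tag{7}$$
Here $\pi$ ranges over the couplings of $\mu_i$ and $\mu_j$, and $I$ is mutual information. Each edge value is a concave maximization in $q^2$ variables.

**Theorem 7.** *Suppose $G_A$ is a forest, and put $m=\lceil nq^2/\epsilon\rceil$.*

*(i) Let $\mu^*$ be a joint MAP configuration of the model (7), and let $x_B^*$ be its max part. Then*
$$\Phi(\theta)-\epsilon\le\Theta(\mu^*)\le Q(x_B^*;\theta)\le\Phi(\theta).$$

*(ii) The local polytope relaxation of (7), plus $\epsilon$, is an upper bound on $\Phi$ given by an entropic program of size $O\big((n+|E|)q^2(m+1)^{2q-2}\big)$. If $G$ is a forest, this program has error $\epsilon$.*

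*Proof.* (i) On an edge with a max endpoint, the coupling is unique and has zero mutual information. On the forest $G_A$, any beliefs and couplings define a distribution of $x_A$ with entropy $\sum_iH(\mu_i)-\sum_{(ij)}I(\pi_{ij})$. Gibbs' variational principle gives $\Theta(\mu)\le Q(x_B;\theta)$, where $x_B$ is the max part of $\mu$.

For the first inequality, apply Lemma 5 to the posterior on $G_A$ of an optimal $x_B$. Use one bag for each root and one for each edge of the forest.

(ii) Let $y_i(\mu)$ and $y_{ij}(\mu,\mu')$ be the local polytope variables. For each edge and each pair $(\mu,\mu')$, add a nonnegative table $\tilde\pi$ with marginals $y_{ij}\mu$ and $y_{ij}\mu'$. Then $y_{ij}\Theta_{ij}(\mu,\mu')$ is the maximum over $\tilde\pi$ of
$$\langle\theta_{ij},\tilde\pi\rangle-\sum\tilde\pi\log(\tilde\pi/y_{ij})-y_{ij}\big(H(\mu)+H(\mu')\big).$$
This uses $q^2$ entropy constraints, and $|\mathcal Y_i|\le(m+1)^{q-1}$. The local polytope relaxation of a MAP problem is always an upper bound, and is exact on forests. The claim now follows from (i). ∎

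**Remark.** Any MAP solver can be applied to (7). The junction tree algorithm uses tables with $(m+1)^{(q-1)(w+1)}$ entries. So for a forest of sum nodes the exponent is *linear* in the treewidth of $G$. In the scheme of de Campos (2011), the exponent grows with the dimension of a message, which can be $q^w$.

### 4.3 Comparison with Conditional Entropy Bounds

Tree-reweighted, weighted mini-bucket and decomposition bounds replace the entropy in (1) by an expression of the form
$$\sum_{i\in A}\ \sum_{S\not\ni i,\ |S|\le k}\rho_{i,S}\,H(x_i\mid x_S),\qquad \rho_{i,S}\ge0,\quad\sum_S\rho_{i,S}=1.\tag{8}$$
They then maximize over a set containing all true marginals.

**Proposition 8.** *For $k\ge1$ and $n\ge2k+2$, there is a binary model on an $n$-node forest on which every bound of the form (8) has error $\Omega(n/k^3)$, even if its weights are chosen for that model.*

*Proof.* Use the star (4) with $r=2k+1$ leaves. Choose $p_0$ and the $c_i$ so that
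$$\Lambda'(C_l)=\frac{l+1}{2k+3}\qquad\text{for }0\le l\le r.$$
By (5), all the configurations $z=1^l0^{r-l}$ are optimal. Draw $l$ uniformly, and draw the center from its posterior. This distribution attains (1).

Observing $k$ leaves reveals only which of at most $k+1$ intervals contains $l$. With probability at least $1/2$ that interval is not a singleton. The posterior probability $\Lambda'(C_l)$ then has conditional variance at least $1/(4(2k+3)^2)$. Pinsker's inequality gives
$$H(x_K\mid x_S)-H(x_K\mid x_B)\ge\frac1{4(2k+3)^2}\qquad\text{whenever }|S|\le k.$$
Now take $\lfloor n/(2k+2)\rfloor$ independent stars and pad with isolated nodes. ∎

To reach constant error on all binary forests, these bounds thus need tables with $2^{\Omega(n^{1/3})}$ entries. Theorem 7 reaches it with size $O(n^3)$.

## 5. Lower Bounds for Approximate Formulations

The programs of Section 4 enumerate beliefs, so the dimension of a belief appears in the exponent. We now show that no convex formulation avoids this.

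**Theorem 9.** *There are absolute constants $c,D_0>0$ with the following property. Fix $q$ and $w$, and let $n^{-2}\le\epsilon\le n/C$, where $C$ depends only on $q$ and $w$. Consider formulations with error $\epsilon$, with linear, entropy and semidefinite constraints all allowed.*

*(i) If $q\ge D_0$, every formulation for the $n$-node hidden chain has size at least $(n/\epsilon)^{cq}$.*

*(ii) If $q^{w-3}\ge D_0$, there is an $n$-node problem $(G,A,B)$ of treewidth at most $w$ for which every formulation has size at least $(n/\epsilon)^{cq^{w-3}}$.*

*Proof (sketch).* The complete proof is in Appendix B. A hidden variable with $D$ values can test $\Omega(D)$ linear equations on the max variables, with an inverse polynomial penalty for any violation. We use the equations to make the max variables select $\Omega(D)$ positions in a long string, which is supplied through the unary potentials. Lemma 2 then factors a matrix close to one that Lee et al. (2015) showed to have large semidefinite rank. Entropy constraints are handled by a separate approximation lemma, which holds for coefficients of any magnitude. ∎

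**Remark.** For $n^{-2}\le\epsilon\le1$, large $n$, and the parameter ranges of Theorem 9, the optimal worst-case size is therefore $(n/\epsilon)^{\Theta(q)}$ on trees and $(n/\epsilon)^{q^{w\pm O(1)}}$ at treewidth $w$. Max-inference and sum-inference need only $O(nq^{w+1})$, with no error.

## 6. Conclusion and Further Directions

The conflict between convexity and exactness is a property of marginal MAP itself. Exact entropic formulations are controlled by the constrained treewidth, and on the hidden chain they need as many entropy terms as there are solutions. With any inverse polynomial error, bounded ordinary treewidth suffices, and the size is necessarily doubly exponential in that width.

Three questions remain open:

- Can the lower bound in Theorem 3(ii) be improved to $2^{\Omega(w_c)}$?
- Does Theorem 3(i) survive when large semidefinite or matrix entropy constraints are added?
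- Can the grids of Section 4, which are large when $q$ is large, be refined adaptively to give a practical solver? We have not tested them numerically.

## Appendix A. Proof of Lemma 4

Restrict all variables to two states. We first build a planar model whose edge marginals contain all products $u_iu_j$ of $k$ free bits.

Draw the complete graph on $u_1,\dots,u_k$ with $O(k^4)$ crossings. Replace edge $(ij)$ by a wire of copies of $u_i$ that ends next to $u_j$. Replace each crossing by the standard planar crossover made of three XOR gates. A gate $v_3=v_1\oplus v_2$ is enforced by
$$(v_1+v_2-v_3-2v_4)^2=0,$$
with an auxiliary bit $v_4$ drawn inside the triangle $v_1v_2v_3$.

The resulting planar graph has $O(k^4)$ nodes, so it is a minor of a grid of side $O(k^4)$ (Robertson et al., 1994). A graph of treewidth $w$ has a grid minor of side $w^{\Omega(1)}$ (Chekuri and Chuzhoy, 2016). Our graph is therefore a minor of $G$ for some $k=w^{\Omega(1)}$, once $w$ is large. Smaller $w$ are covered by the constant $c'$. Contractions are enforced by equality of the endpoints.

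Each of these conditions says that a nonnegative pairwise function has mean zero. This is a linear equation in $\tau(y)$, and we add it to $P$. By Lemma 1, each $u\in\{0,1\}^k$ has a feasible point $y_u$ whose marginals are deterministic and extend $u$.

For $v\in\{0,1\}^k$, the function $\mathbb E_{\tau(y)}(1-\langle u,v\rangle)^2$ is affine in $y$ and nonnegative on $P$. Lemma 2 gives
$$(1-\langle u,v\rangle)^2=\lambda_0(v)+\sum_{j=1}^s\langle\lambda_j(v),a_j(y_u)\rangle,$$
with all terms nonnegative.

There are $3^k$ disjoint pairs $(u,v)$, and each lies in the support of some term. No support contains a pair with $\langle u,v\rangle=1$. A rectangle that avoids such pairs contains at most $2^k$ disjoint pairs (Kaibel and Weltge, 2015). The constant term and the linear terms have rectangular supports.

Consider an entropy term. Mark each nonzero face of $\mathcal F_j$ independently with probability $1/2$; only the finitely many minimal faces of the points $a_j(y_u)$ need be considered. Keep the rows $u$ whose minimal face is marked. Keep the columns $v$ for which $\lambda_j(v)$ vanishes on no marked face. This rectangle lies in the support of the term.

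A proper face of $\mathcal F_j$ is pointed and has dimension at most two, so it has at most three nonzero faces. Each entry of the support is therefore kept with probability at least $1/16$. It follows that the support contains at most $16\cdot2^k$ disjoint pairs. Hence $s+1\ge(3/2)^k/16$. ∎

## Appendix B. Proof of Theorem 9

The *psd rank* of a nonnegative matrix $M$ is the least $k$ such that $M_{uv}=\operatorname{tr}(X_uY_v)$ for positive semidefinite $k\times k$ matrices $X_u,Y_v$. It is subadditive, and it does not increase when rows or columns are scaled by nonnegative numbers. The entrywise square of a matrix of rank two has psd rank at most two.

### B.1 Removing Entropy Constraints

**Lemma 10.** *Let $P$ have size $s\ge1$. Let $M_{uv}=\ell_v(y_u)$, where $y_u\in P$ and each $\ell_v$ is affine and nonnegative on $P$. Suppose $M$ has $L$ rows and columns in total. For $0<\kappa<1$ there is a matrix $M'$ of psd rank $O(s\kappa^{-2}\log L)$ such that, entrywise,*
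$$(1-\kappa)M\le M'\le(1+\kappa)M.$$

*Proof.* Decompose $M$ by Lemma 2. The constant term has psd rank at most one. A linear or semidefinite constraint contributes psd rank at most its size, and a proper face of the entropy cone contributes at most two.

It remains to treat a full entropy cone. Its points have the form
$$\alpha(1,e^\xi,\xi)+\alpha'(0,1,0)+\alpha''(0,0,-1),\qquad\alpha,\alpha',\alpha''\ge0.$$
Put $\chi(z)=e^z-1-z$. A functional that is nonnegative on the cone takes the value
$$\beta\chi(\xi-\zeta)+\beta'+\beta''e^\xi$$
at $(1,e^\xi,\xi)$, for some real $\zeta$ and some $\beta,\beta',\beta''\ge0$. Apart from four nonnegative rank-one matrices, the term is therefore $\alpha_u\beta_v\,\chi(\xi_u-\zeta_v)$.

Let $k$ be least with $\delta:=2^{-k}\le\kappa/2$. We use repeated halving, in the spirit of Ben-Tal and Nemirovski (2001). Iterating the identity $\chi(z)=(e^{z/2}-1)^2+2\chi(z/2)$ gives
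$$\chi(z)=\sum_{i=1}^k2^{i-1}\big(e^{z/2^i}-1\big)^2+\chi(\delta z)/\delta.$$
With $z=\xi_u-\zeta_v$, each square has psd rank at most two.

Replace the last term by $g(z)=\chi(-\delta|z|)/\delta$. Nothing changes for $z\le0$. For $z>0$ we have $0\le\chi(-\delta z)\le\chi(\delta z)\le\delta^2\chi(z)$, so the relative error in $\chi(z)$ is at most $\delta$.

Since $g(0)=g'(0)=0$ and $g''(z)=\delta e^{-\delta|z|}$, Fourier inversion gives
$$g(\xi-\zeta)=\frac12\int_{\mathbb R}\big|e^{i\omega\xi}-e^{i\omega\zeta}\big|^2\,\frac{\delta^2\,d\omega}{\pi\omega^2(\delta^2+\omega^2)}.$$
This is a squared distance in a Hilbert space. By the lemma of Johnson and Lindenstrauss (1984), squared distances among $L$ points are preserved within a factor $1\pm\kappa/2$ in dimension $O(\kappa^{-2}\log L)$. Each coordinate contributes the square of a matrix of rank at most two. Summing over the constraints proves the lemma. ∎

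### B.2 Two Known Results

A *pseudo-density of degree $d$* is a function $\rho:\{0,1\}^k\to\mathbb R$ with $\mathbb E\rho=1$ and $\mathbb E\rho g^2\ge0$ for all polynomials $g$ of degree at most $d/2$. All expectations here are uniform.

**Fact A** (Grigoriev, 2001; Schoenebeck, 2008). There are constants $c_0,C_0>0$ such that the following holds for all large $k$. There is an unsatisfiable system of $R\le C_0k$ parity constraints, each on three of $k$ bits, together with a pseudo-density $\rho$ of degree $d\ge c_0k$ such that $\mathbb E[\rho\cdot\mathrm{viol}]=0$. Here $\mathrm{viol}$ is the fraction of violated constraints.

**Fact B** (Lee et al., 2015, Theorem 3.1, in qualitative form). Let $\rho$ be a pseudo-density of degree $d$ on $k$ bits, and let $\eta>0$. There is $c_1>0$ such that the following holds for all $N\ge2k$. Let $M(S,z)\in[0,1]$ be indexed by the $k$-subsets $S\subseteq[N]$ and by $z\in\{0,1\}^N$. If
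$$\mathbb E_{S,z}\,\rho(z_S)M(S,z)<-\eta,$$
then $M$ has psd rank at least $c_1(N/\log N)^{d/4}$.

### B.3 The Model

Put $D=\lfloor q/3\rfloor$ in case (i) and $D=q^{w-3}$ in case (ii). Apply Fact A with $k=\lfloor D/(8C_0)\rfloor$. Taking $D_0$ large ensures that $d\ge16$ and $d=\Omega(D)$. The function
$$f=\mathrm{viol}-1/R$$
takes values in $[0,1]$, and $\mathbb E\rho f=-1/R$. In the rest of the proof, implied constants may depend on $q$ and $w$.

*Max variables.* For each parity constraint $\gamma$, and each map $\sigma$ from its three bits to $[N]$, introduce a binary max variable $x_{\gamma,\sigma}$. There are $n_0=RN^3$ of them. We wish to enforce
$$\sum_\sigma x_{\gamma,\sigma}-1=0,\qquad \sum_\sigma\sigma(b)\,x_{\gamma,\sigma}-\sum_\sigma\sigma(b)\,x_{\gamma',\sigma}=0.\tag{9}$$
The first equation is imposed for every $\gamma$. The second is imposed for every bit $b$ and every two consecutive constraints $\gamma,\gamma'$ among those containing $b$.

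There are at most $4R\le D/2$ equations. Their solutions are exactly the encodings of assignments of a position in $[N]$ to each bit that occurs in the system.

*The hidden test.* The test combines the selector variable of Park and Darwiche (2004) with the complementation idea in the partition reductions of de Campos (2011). Give each of $D$ *addresses* $\alpha$ an affine form $L_\alpha$. Each left side in (9) is used once with each sign, and all remaining forms are zero. Write
$$L_\alpha(x)=\sum_{i=1}^{n_0}\ell_{\alpha,i}(x_i),\qquad|\ell_{\alpha,i}|\le2N.$$
Put $\omega=1/(3Nn_0)$ and
$$p_{\alpha,i}(x_i)=\exp\big(-\omega(3N+\ell_{\alpha,i}(x_i))\big)\in(0,1).$$
A process picks a uniform address and then survives step $i$ with probability $p_{\alpha,i}(x_i)$. The probability that it dies is
$$Z(x)=1-\frac1{eD}\sum_\alpha e^{-\omega L_\alpha(x)}.$$
If $x$ solves (9), then $\log Z(x)=Q_0:=\log(1-1/e)$. Otherwise some form is a nonzero integer. Pairing opposite forms and using $e^t+e^{-t}\ge2+t^2$ then gives
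$$\log Z(x)\le Q_0-\Delta,\qquad\Delta=\frac{\omega^2}{2D}=\Theta(N^{-8}).\tag{10}$$

We now realize $\log Z(x)$ as $Q(x;\theta^0)$ for a pairwise model. Unused states are forbidden.

*Case (i).* The $i$-th sum node stores the address and one of three statuses: alive, dying or dead. Chain edges preserve the address. Alive is followed by alive or dying, while dying and dead are followed by dead. The first node is not dead, and the last is not alive. The edge to $x_i$ gives the three statuses the weights $p_{\alpha,i}$, $1-p_{\alpha,i}$ and $1$. This is a hidden chain with $3D\le q$ states.

*Case (ii).* Store the address in $w-3$ sum nodes. Add a path of binary status nodes $v_0,\dots,v_{n_0}$ that starts alive, ends dead and never revives. Step $i$ is a positive factor on the $w$ variables $(\alpha,v_{i-1},v_i,x_i)$. Its value is $p_{\alpha,i}$ for survival, $1-p_{\alpha,i}$ for death at that step, and $1$ otherwise.

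Up to a constant, any positive factor is a product of terms $1+\beta_\xi\mathbf 1(\text{scope}=\xi)$ with $\beta_\xi>0$, one for each configuration $\xi$. Each term arises by summing out a new binary node whose state $1$ has weight $\beta_\xi$ and forces its $w$ neighbors to equal $\xi$. The resulting model is pairwise and has treewidth at most $w$.

In both cases the model has $n_1=O(N^3)$ nodes, and constant factors are absorbed into a unary potential.

### B.4 The Lower Bound

Put $\kappa=1/(7R\|\rho\|_\infty)$. Consider a formulation for this graph with size $s$ and error at most $\kappa\Delta$. Impose the zeros of the model by Lemma 1.

For $z\in\{0,1\}^N$, obtain $\theta^z$ from $\theta^0$ as follows. Charge a unary penalty $\Delta/R$ for setting $x_{\gamma,\sigma}=1$ whenever the bits of $z$ at the positions $\sigma$ violate $\gamma$. The parity system is unsatisfiable, so every solution of (9) pays at least one penalty. Together with (10), this gives $\Phi(\theta^z)\le Q_0-\Delta/R$. Hence the affine function
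$$\ell_z(y)=\frac{Q_0-\Delta/R+\kappa\Delta-F(y;\theta^z)}{\Delta}$$
is nonnegative on $P$.

Each $k$-subset $S$, listed in increasing order, gives a solution $x^S$ of (9). Let $y_S$ maximize $F(\cdot\,;\theta^0)$ with $x^S$ clamped. By Lemma 1,
$$Q_0\le F(y_S;\theta^0)\le Q_0+\kappa\Delta,\qquad F(y_S;\theta^z)=F(y_S;\theta^0)-\Delta\,\mathrm{viol}(z_S).$$
Therefore $f(z_S)\le\ell_z(y_S)\le f(z_S)+\kappa$.

Lemma 10 now gives a matrix $M'$ of psd rank $O(sN)$, with entries in $[0,4]$ and $|M'(S,z)-f(z_S)|\le3\kappa$. It satisfies
$$\mathbb E_{S,z}\,\rho(z_S)\,\frac{M'(S,z)}4\le\frac14\Big(-\frac1R+\frac3{7R}\Big)<-\frac1{8R}.$$
By Fact B, $sN=\Omega\big((N/\log N)^{d/4}\big)$. Since $d\ge16$, we obtain $s\ge N^{d/8}$ for all large $N$.

It remains to pass to general $n$ and $\epsilon$. Take $T=\lfloor n/n_1\rfloor$ disjoint copies of the graph, and pad to $n$ nodes. In case (i), join everything into one hidden chain by edges with zero potential. Use the same $\theta$ on every copy, subtract the constant contributed by the padding, and divide the objective by $T$. This turns a formulation with error $\epsilon$ into a formulation for one copy, with the same size and error $\epsilon/T$.

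Choose $N=\lfloor c_2(n/\epsilon)^{1/11}\rfloor$ for a small constant $c_2$. The assumption $\epsilon\ge n^{-2}$ ensures that $T\ge1$. Moreover,
$$\epsilon/T=O(N^3\epsilon/n)=O(c_2^{11}N^{-8})\le\kappa\Delta.$$
When $n/\epsilon\ge C$, the size is thus at least $N^{d/8}\ge(n/\epsilon)^{d/100}$. Since $d$ is at least an absolute constant times $D$, both parts of the theorem follow. ∎
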